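\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rc}{r^{\mathrm{c}}}
\newcommand{\rp}{r^{\mathrm{p}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\title{From Probabilistic to Robust Input-to-State Bounds: The Worst-Case Price in Symmetrically Constrained Linear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

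\begin{document}
\maketitle

\begin{abstract}
A chance constraint can be met by designing a robust controller for a convex set of likely disturbances.
We determine the worst-case loss of this approach against the best causal controller, for linear systems with symmetric convex constraints and a joint chance constraint over $M$ steps with a fixed risk of at most $1/8$.
For Gaussian noise and the usual step-by-step disturbance bound, the loss in tolerable noise amplitude is of exact order $\sqrt{M\ln M}$.
In particular, a probabilistic input-to-state bound on the horizon can be converted into a deterministic one at a price that does not depend on the dimension.
Arbitrary convex sets of disturbance sequences help little: the worst-case loss then lies between constant multiples of $\sqrt{M/\ln M}$ and $\sqrt{M}$.
For general symmetric noise, if the robust design is granted four times the risk, it lies between $M-1$ and $M$ in the limit of small risk.
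The upper bounds are existence results, and the lower bounds for arbitrary convex sets use plants of very high dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model predictive control (MPC) treats disturbances in two main ways \cite{Rawlings}.
Robust MPC enforces the constraints for all disturbances in a given set and is analyzed by input-to-state stability (ISS).
Stochastic MPC accepts a small risk of violation.
Its usual motivation is reduced conservatism, and the merits of the two approaches are a matter of debate \cite{Mayne}.

Pfefferkorn and Findeisen \cite{PF} analyze stochastic MPC with a back-up controller through input-to-state stability in probability (ISSp) \cite{Culbertson}, which requires an ISS estimate to hold over $M$ steps with probability $1-\varepsilon$.
They leave open how ISSp relates to ISS for bounded disturbances, and what this implies for the relation between robust and stochastic MPC.

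One direction is immediate.
A controller that is robust against a set of probability $1-\varepsilon$ has risk at most $\varepsilon$.
Many design methods rest on this fact \cite{Margellos,BGK}.
Nothing is lost if all measurable sets are allowed, which is the confidence method of quantile optimization \cite{Kibzun}.
Robust MPC, however, works with convex sets.
For linear closed loops, robust and probabilistic invariant sets are related in \cite{Hewing}.
Robust solutions of multistage problems are compared with expected-cost solutions in \cite{BGS}, under geometric conditions on a given support.
Neither work addresses the best choice of a convex set when the feedback may be nonlinear.

The question is also tied to the subgaussian comparison theorem \cite{Talagrand,Liu,vanHandel}, by which a subgaussian vector is a constant multiple of a conditional expectation of a Gaussian vector.
The coupling in that theorem may look into the future, so a controller cannot use it.
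Sequential versions such as \cite{DavisPower} need assumptions on the conditional distributions, which a worst-case disturbance need not satisfy.

We take up the question of \cite{PF} for linear systems with symmetric convex constraints, a known noise distribution and risk $\varepsilon\le1/8$.
The \emph{price} is the factor by which the best robust design reduces the tolerable noise amplitude.
We prove the following.
\begin{itemize}
\item For Gaussian noise, a single convex bound $w_k\in\cW$ achieves a price of order $\sqrt{M\ln(M/\varepsilon)/\ln(1/\varepsilon)}$, together with a deterministic ISS estimate on the horizon (Theorem~\ref{th:upper}).
This order is exact (Proposition~\ref{prop:sharp}).
\item For Gaussian noise and arbitrary convex sets of sequences, the price is at most of order $\sqrt M$ (Theorem~\ref{th:upper}).
For some stable plants with polytopic constraints, it is at least of order $\sqrt{M/\ln M}$ (Theorem~\ref{th:lower}).
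\item For any symmetric noise, the price with convex sets of sequences is at most $M$ if the robust design may take the risk $4\varepsilon$.
As $\varepsilon\to0$, no factor below $M-1$ is valid (Theorem~\ref{th:general}).
\end{itemize}
No constant depends on the plant, its dimension or the number of constraints.
To our knowledge, these are the first matching dimension-free horizon exponents for this comparison.

Section~\ref{sec:setup} defines the two design problems.
Section~\ref{sec:main} contains the main results and their proofs.
Section~\ref{sec:example} works out a scalar example, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:}
We write $[n]=\{1,\dots,n\}$, $w_{<k}=(w_0,\dots,w_{k-1})$, $|\cdot|$ for the Euclidean norm and $e_p$ for a unit vector.
A set $\cW$ is symmetric if $\cW=-\cW$, and $\|\cdot\|_\cW$ is its gauge.
Mutual information in nats is $I(\cdot\,;\cdot)$.
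The letters $C$ and $c$ denote positive universal constants that may change from line to line.
Policies and selections of minimizers are taken to be Borel measurable.

\section{Stochastic and Robust Predictive Control}\label{sec:setup}

We consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation}
for $k=0,\dots,M-1$, with state and input constraint sets $\cX$ and $\cU$.

\begin{assumption}\label{as:basic}
The sets $\cX$ and $\cU$ are compact, convex and symmetric, with nonempty interior.
The disturbances are independent and identically distributed (i.i.d.), and $-w_k$ has the same distribution as $w_k$.
\end{assumption}

\begin{assumption}\label{as:gauss}
The disturbances are Gaussian with zero mean and covariance $\Sigma^w\neq0$, which may be singular.
\end{assumption}

\subsection{Stochastic and Robust Formulations}

A \emph{policy} $\mu$ is a sequence of maps $u_k=\mu_k(w_{<k})$.
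Past disturbances and past states determine each other, so this covers every state-feedback MPC scheme together with its back-up controller.
The \emph{cost} of a trajectory is the norm
\begin{equation}\label{eq:cost}
\max_{0\le k<M}\max\{\|x_{k+1}\|_\cX,\|u_k\|_\cU\}.
\end{equation}
We denote it by $J_\mu(w)$ when $\mu$ is applied to the sequence $w=w_{<M}$.

\begin{definition}\label{def:levels}
The stochastic level at risk $\varepsilon$ is
\[
s_\varepsilon=\inf\{s\mid \exists\mu:\ \bbP[J_\mu(w)\le s]\ge1-\varepsilon\}.
\]
The robust level of a set $\bbW$ of sequences is
\[
\cR(\bbW)=\inf_\mu\sup_{w\in\bbW}J_\mu(w).
\]
We let $\rc_\varepsilon$ be the infimum of $\cR(\bbW)$ over all closed convex $\bbW$ with $\bbP[w\in\bbW]\ge1-\varepsilon$.
We let $\rp_\varepsilon$ be the same infimum over products $\bbW=\cW^M$.
\end{definition}

Clearly, $s_\varepsilon\le\rc_\varepsilon\le\rp_\varepsilon$.
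By linearity, the reciprocal of each level is the supremum of the factors by which the noise can be scaled while the design still meets $\cX$ and $\cU$.
The prices in question are $\rc_\varepsilon/s_\varepsilon$ and $\rp_\varepsilon/s_\varepsilon$.

\subsection{Remarks on the Two Formulations}

The input constraint in $s_\varepsilon$ may be taken to be hard.
Indeed, replacing every input outside $s\cU$ by zero changes nothing on the event $J_\mu\le s$.

A nonzero initial state is handled by adding a nominal trajectory.
For Schur stable $A$, the setting of \cite{PF}, a policy of level $s$ gives
\[
\bbP\big[\|x_k\|_\cX\le\|A^kx_0\|_\cX+s,\ \forall k\le M\big]\ge1-\varepsilon .
\]
Thus $s$ is the disturbance term of an ISSp estimate.

If $\mu$ is affine, the set $\{J_\mu\le s\}$ is convex and can serve as $\bbW$.
A gap between $\rc_\varepsilon$ and $s_\varepsilon$ can therefore occur only through nonlinear feedback.

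\section{The Price of Robustness}\label{sec:main}

We first equip a stochastic policy with a back-up.
We then disguise a worst-case disturbance as white Gaussian noise, which gives the upper bounds.
The lower bounds follow from one test plant, used twice.

We rely on two standard facts about a standard Gaussian vector $G$, see \cite[Chs.~1 and 3]{LT}.
A $1$-Lipschitz function of $G$ exceeds its mean, or its median, by more than $b$ with probability at most $e^{-b^2/2}$.
Moreover, every seminorm satisfies
\begin{equation}\label{eq:fernique}
\bbP[\|G\|\le1]\ge\tfrac12\quad\Longrightarrow\quad\E[\|G\|^4]\le C.
\end{equation}
Under Assumption~\ref{as:gauss}, we identify the range of $\Sigma^w$ with $\R^d$ in such a way that $w_k$ is standard Gaussian.

\subsection{A Back-Up with Bounded Moments}

Let $\varrho_t(v)$ be the least cost of a trajectory with $w_t=v$, all other disturbances zero, and $u_0=\dots=u_t=0$.
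This is a norm of $v$.
The next two lemmas adapt the reflection argument of L\'evy and the restart argument of Hoffmann-J{\o}rgensen \cite{LT} to feedback policies.

\begin{lemma}\label{lem:impulse}
Let Assumption~\ref{as:basic} hold and $\bbP[J_\mu\le1]\ge1-\varepsilon$.
Then $\bbP[\max_t\varrho_t(w_t)\le1]\ge1-4\varepsilon$.
\end{lemma}

\begin{proof}
Write $w=(p,v,f)$ with $v=w_t$.
Suppose that $J_\mu\le1$ at all four sequences $(p,\pm v,\pm f)$.
Combine their trajectories with weight $1/4$ for $+v$ and $-1/4$ for $-v$.
The result has disturbance $(0,v,0)$ and zero inputs up to time $t$, so $\varrho_t(v)\le1$.

Let $\tau$ be the first $t$ with $\varrho_t(w_t)>1$.
The four sign changes preserve both the distribution of $w$ and the event $\{\tau=t\}$.
Hence $\bbP[\tau=t]\le4\,\bbP[\tau=t,\,J_\mu>1]$.
Summing over $t$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:backup}
In addition, let Assumption~\ref{as:gauss} hold and $\varepsilon\le1/8$.
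Then there is a policy $\bar\mu$ with $\E[J_{\bar\mu}^4]\le C$ and $\bbP[J_{\bar\mu}>1]\le2\varepsilon$.
Furthermore, for all $b>0$,
\begin{equation}\label{eq:energy}
\cR(\{v\in\R^{dM}\mid|v|\le b\})\le Cb/\sqrt{\ln(1/\varepsilon)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t<M$ with $\bbP[J_\mu>1\mid w_{\le t}]\ge1/2$.
Doob's inequality gives $\bbP[\tau<\infty]\le2\varepsilon$, and $J_\mu\le1$ if $\tau=\infty$.
If $\tau=t$, then $\bbP[J_\mu>1\mid w_{<t}]<1/2$.
By symmetry, there is an $f$ with $J_\mu(w_{<t},\pm f)\le1$.
Averaging these two trajectories shows that the inputs $u_0,\dots,u_t$ of $\mu$ can be continued so that the disturbance $(w_{<t},0,\dots,0)$ has cost at most $1$.

The policy $\bar\mu$ follows $\mu$ up to time $\tau$.
Afterwards it applies the sum of three inputs: this continuation, the optimal response to the impulse $w_\tau$, and a new copy of $\bar\mu$ started at time $\tau+1$ from the zero state.
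Extend the noise beyond $M$, so that each copy has a full horizon.
Without its successors, a copy has cost at most $1+\max_t\varrho_t(w_t)$, evaluated on its own disturbances.
By Lemma~\ref{lem:impulse} and \eqref{eq:fernique}, this has $L^4$-norm at most $C$.
The $i$-th restart occurs with probability at most $(2\varepsilon)^i$, independently of the later disturbances.
Hence $\|J_{\bar\mu}\|_{L^4}\le C\sum_{i\ge0}4^{-i/4}$.

For \eqref{eq:energy}, apply $u_k=\E[\bar\mu_k(v_{<k}+G_{<k})]$, where $G$ is standard Gaussian in $\R^{dM}$.
By Jensen's inequality, the cost is at most $\E[J_{\bar\mu}(v+G)]$.
The density of $v+G$ with respect to the law of $G$ has $L^2$-norm $e^{|v|^2/2}$.
H\"older's inequality thus bounds the cost by
\[
1+\|J_{\bar\mu}\|_{L^4}(2\varepsilon)^{1/4}e^{|v|^2/2}.
\]
This is at most $C$ if $|v|^2\le\frac12\ln(1/\varepsilon)$, and scaling gives \eqref{eq:energy}.
\end{proof}

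\subsection{A Causal Gaussian Coupling}

Let $h$ be a random vector with finitely many values, and let $Z$ be an independent standard Gaussian vector.
Define
\[
\mathcal G(h)=\sup\E\ip{h}{G},\qquad
\mathcal J(h)=\int_0^\infty\frac{I(h;sh+Z)}{s^2}\,ds,
\]
where the supremum is over all couplings of $h$ with a standard Gaussian $G$.
The following form of the majorizing measure theorem is known, see \cite{Liu,Zadik,Info}.
We include a proof, whose first half is the argument of \cite{Zadik} with a transport potential added.

\begin{lemma}\label{lem:area}
It holds that $\frac12\mathcal J(h)\le\mathcal G(h)\le8\mathcal J(h)$.
\end{lemma}

\begin{proof}
Put $I(s)=I(h;sh+Z)$, and let $\mmse(s)$ be the least mean-square error of estimating $h$ from $sh+Z$.
By \cite{GSV}, $I'(s)=s\mmse(s)$.
Hence $\mathcal J(h)=\int_0^\infty\mmse(s)\,ds$.
Since $\mmse$ is nonincreasing, we also have $\mmse(s)\le2I(s)/s^2$.

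For a function $\psi$ on the support of $h$, let
\[
\Phi(s)=\max_a\big\{\ip{Z}{a-h}-\psi(a)+\psi(h)-\tfrac s2|a-h|^2\big\},
\]
where $a$ ranges over that support.
Kantorovich duality \cite{Villani} states that $\mathcal G(h)=\inf_\psi\E[\Phi(0)]$.
The maximizer $a_s$ is a function of $sh+Z$.
Further, $\Phi'(s)=-|a_s-h|^2/2$ almost everywhere and $\Phi(\infty)=0$.
Thus $\E[\Phi(0)]\ge\frac12\int_0^\infty\mmse(s)\,ds$.

For the upper bound, fix a coupling $(h,G)$ and an independent Brownian motion $\mathsf B$.
For $j\in\mathbb Z$, let $h_j$ and $G_j$ be the conditional means of $h$ and $G$ given $(th+\mathsf B_t)_{t\le4^j}$.
This observation is equivalent to $2^jh+Z$.
A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian, so $\E|G_j|^2\le2I(2^j)$.
Also, $\E|h_{j+1}-h_j|^2\le\mmse(2^j)$.
Therefore
\[
\E\ip hG=\sum_j\E\ip{h_{j+1}-h_j}{G_{j+1}}
\le\sum_j\frac{2I(2^{j+1})}{2^{j}},
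\]
which is at most $8\mathcal J(h)$ because $I$ is nondecreasing.
\end{proof}

Fix a partition of $\R^d$ into finitely many cells of positive Gaussian measure.
Let $\omega=(\omega_0,\dots,\omega_{M-1})$ be random cells, each distributed like the cell containing a standard Gaussian vector.
Their joint distribution is \emph{arbitrary}.
Let $\xi_t$ be the Gaussian centroid of $\omega_t$.
The coupling below is causal in the sense of \cite{Backhoff}.

\begin{proposition}\label{prop:coupling}
For every $\zeta>0$, there are independent standard Gaussian vectors $G_0,\dots,G_{M-1}$ such that $G_t$ is generated from $\omega_{\le t}$, $G_{<t}$ and fresh randomness, and
\[
\E\big|32\sqrt{2M}\,\E[G_t\mid\omega]-\xi_t\big|\le\zeta\quad\text{for all }t.
\]
\end{proposition}

\begin{proof}
Let $\rho^2=1/(2M)$.
We construct
\[
G_t=\rho G_t'+\sqrt{1-\rho^2}\,Z_t
\]
by induction.
Here $Z_t$ is fresh standard Gaussian noise, and $G'_t$ is standard Gaussian, independent of $G_{<t}$, and generated from $(\omega_{\le t},G_{<t})$.
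Suppose that this has been done before time $t$.

Let $h$ be any function of $\omega_{\le t}$ with values in $\R^d$, and let $Y=sh+Z$ with $Z$ independent of everything else.
For $j<t$, the quantity $I(Y;G_j\mid G_{<j})$ is the mean relative entropy of the law of $G_j$ given $(Y,G_{<j})$ with respect to the standard Gaussian.
The same holds for $G_j'$.
The passage from $G_j'$ to $G_j$ is an Ornstein--Uhlenbeck step, which contracts this entropy by the factor $\rho^2$ by the logarithmic Sobolev inequality \cite{Gross}.
With the data processing inequality, we obtain
\[
I(Y;G_j\mid G_{<j})\le\rho^2I(Y;G_j'\mid G_{<j})\le\rho^2I(Y;h).
\]
Summing over $j$ gives $I(Y;G_{<t})\le\frac12I(Y;h)$.
Since $Y$ is independent of $G_{<t}$ given $h$,
\begin{equation}\label{eq:hidden}
I(h;Y\mid G_{<t})=I(h;Y)-I(G_{<t};Y)\ge\tfrac12I(h;Y).
\end{equation}

The functions $\E[G_t'\mid\omega_{\le t}]$ obtained from admissible choices of $G_t'$ form a convex subset of a finite-dimensional $L^2$ space.
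One admissible choice couples $G_t'$ optimally with $h$ conditionally on $G_{<t}$.
This can be done measurably \cite[Cor.~5.22]{Villani}.
Lemma~\ref{lem:area}, applied to the conditional laws, and \eqref{eq:hidden} give
\[
\E\ip{h}{G_t'}\ge\tfrac14\mathcal J(h)\ge\tfrac1{32}\mathcal G(h)\ge\tfrac1{32}\E\ip{h}{\xi_t}.
\]
The last step follows by drawing a Gaussian vector conditioned to lie in $\omega_t$.
As $h$ is arbitrary, the separation theorem puts $\xi_t/32$ in the closure of the convex set.
Choose $G_t'$ with conditional mean sufficiently close to $\xi_t/32$, and note that $\E[G_t\mid\omega]=\rho\,\E[G_t'\mid\omega_{\le t}]$.
\end{proof}

In words, each step carries a fraction $\rho$ of the amplitude but reveals only a fraction $\rho^2$ of the information.
This is the origin of the square root.

\subsection{ISS from ISSp}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:basic} and \ref{as:gauss} hold and $0<\varepsilon\le1/8$.
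Put
\[
\gamma(M,\varepsilon)=\sqrt{M\ln(M/\varepsilon)/\ln(1/\varepsilon)}.
\]
Then
\begin{equation}\label{eq:upper}
\rc_\varepsilon\le C\sqrt M\,s_\varepsilon,\qquad
\rp_\varepsilon\le C\gamma(M,\varepsilon)\,s_\varepsilon .
\end{equation}
Moreover, there are a policy and a compact, convex, symmetric set $\cW$ with $\bbP[w\in\cW^M]\ge1-\varepsilon$ such that
\begin{equation}\label{eq:iss}
\|x_{k+1}\|_\cX,\ \|u_k\|_\cU\le C\gamma(M,\varepsilon)\,s_\varepsilon\max_{j\le k}\|w_j\|_\cW
\end{equation}
for all $k<M$ and all disturbances in the range of $\Sigma^w$.
\end{theorem}

\begin{proof}
Since $x_1=Bu_0+w_0$, we have $s_\varepsilon>0$.
Scale $\cX$ and $\cU$ so that $s_\varepsilon=1/2$.
Then Lemma~\ref{lem:backup} applies.
Choose the partition so that all cells have diameter at most $1$, except for one cell of probability at most $1/4$.
Consider policies $\pi$ that observe the past cells while the centroids $\xi_t$ act as disturbances.

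For a given joint law of $\omega$, use Proposition~\ref{prop:coupling} to define
\[
\pi_k=32\sqrt{2M}\,\E[\bar\mu_k(G_{<k})\mid\omega].
\]
This depends only on $\omega_{<k}$.
Jensen's inequality and $\zeta\to0$ yield $\inf_\pi\E[J_\pi(\omega)]\le C\sqrt M$.
The expected cost is convex and continuous in $\pi$.
It is linear in the joint law, which ranges over a polytope.
By the minimax theorem, one policy $\pi$ satisfies $\E[J_\pi]\le C\sqrt M$ for all joint laws with the prescribed marginals.
Linear programming duality now gives functions $\varphi_t$ with
\[
J_\pi(\omega)\le\sum_t\varphi_t(\omega_t)\ \ \forall\omega,\qquad
\sum_t\E[\varphi_t]\le C\sqrt M .
\]
As $J_\pi\ge0$, we can make all $\varphi_t$ nonnegative by adding constants that sum to zero.

Let $\mathcal K_t$ be the convex hull of the centroids of those cells that have diameter at most $1$ and satisfy $\varphi_t\le4\E[\varphi_t]$.
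For $v_t\in\mathcal K_t$, choose a distribution on these cells whose mean centroid is $v_t$.
Averaging $\pi$ over independent draws from these distributions gives a policy, and hence
\begin{equation}\label{eq:core}
\cR(\mathcal K_0\times\dots\times\mathcal K_{M-1})\le C\sqrt M.
\end{equation}
By Markov's inequality, the selected cells have total probability at least $1/2$.
Gaussian concentration gives
\begin{equation}\label{eq:dist}
\bbP[\dist(w_k,\mathcal K_t)>1+b]\le e^{-b^2/2}.
\end{equation}

Let $\Delta(w)^2=\sum_t\dist(w_t,\mathcal K_t)^2$.
Split each $w_t$ into its projection onto $\mathcal K_t$ and a remainder.
This splitting is causal, so superposing \eqref{eq:core} and \eqref{eq:energy} gives
\begin{equation}\label{eq:both}
\cR(\{\Delta\le b\})\le C\sqrt M+Cb/\sqrt{\ln(1/\varepsilon)}.
\end{equation}
The function $\Delta$ is convex and $1$-Lipschitz, and $\E[\Delta]\le3\sqrt M$ by \eqref{eq:dist}.
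Taking $b=3\sqrt M+\sqrt{2\ln(1/\varepsilon)}$ proves the first bound in \eqref{eq:upper}.

Next, let $b_0=1+\sqrt{2\ln(2M^2/\varepsilon)}$ and
\[
\cW=\{v\mid\dist(\pm v,\mathcal K_t)\le b_0\ \text{for all }t\}.
\]
By \eqref{eq:dist} and the union bound, $\bbP[w\in\cW^M]\ge1-\varepsilon$.
On $\cW^M$ we have $\Delta\le b_0\sqrt M$, so \eqref{eq:both} proves the second bound.

Finally, let $\mu$ have cost at most $r$ on $\cW^M$.
Its odd part has the same property, so assume that $\mu$ is odd.
For $j\in\mathbb Z$, let $w^{(j)}$ retain the entries of $w$ with $2^{j-1}<\|w_k\|_\cW\le2^j$ and be zero elsewhere.
The policy $\sum_j2^j\mu(2^{-j}w^{(j)})$ has cost at most $4r\max_k\|w_k\|_\cW$.
Setting the disturbances after time $k$ to zero gives \eqref{eq:iss}.
\end{proof}

\subsection{A Test Plant}

We now build a plant that forces the controller to explain the past disturbances as a signed mixture of typical noise histories, and to extend this explanation consistently.

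Let $T=M-1\ge1$, and let $\mathcal A\subset\R^d$ be a finite symmetric alphabet containing $0$.
For $t\in[T]$, let $\cS_t\subseteq\mathcal A^t$ be a symmetric set of \emph{typical words}, and let $\cS_0$ consist of the empty word.
We write $pb$ for the word $p$ followed by the letter $b$, and we require that $pb\in\cS_{t+1}$ implies $p\in\cS_t$.

The input is $u=(u^1,\dots,u^T)$ with $u^t\in\R^{\cS_t}$, and $\cU=\{u\mid\|u^t\|_1\le1\ \forall t\}$.
The disturbance has $d$ active components, and the state is
\[
x_{k+1}=(w_k,w_{k-1},u_k,u_{k-1}),
\]
with zeros at negative times.
Thus $A^2=0$.
For a given $\delta>0$, the symmetric polytope $\cX$ is defined by $u_k,u_{k-1}\in\cU$, by $\|w_k\|_\infty,\|w_{k-1}\|_\infty\le\delta+\max_{b\in\mathcal A}\|b\|_\infty$, and by
\begin{align}
\Big\|w_{k-1}-\sum_{pb\in\cS_t}u_k^t(pb)\,b\Big\|_\infty&\le\delta,\label{eq:mean}\\
\sum_{p\in\cS_t}\Big|u_{k-1}^t(p)-\sum_{b:\,pb\in\cS_{t+1}}u_k^{t+1}(pb)\Big|&\le\delta,\label{eq:cons}
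\end{align}
for $t\in[T]$ and $t\in[T-1]$, respectively.

\begin{lemma}\label{lem:plant}
The test plant has the following properties.

(i) Let $q:\R^d\to\mathcal A$ with $q(0)=0$.
Suppose that, with probability at least $1-\varepsilon$, we have $\|w_k-q(w_k)\|_\infty\le\delta$ and $(q(w_{k-t}),\dots,q(w_{k-1}))\in\cS_t$ for all $k<M$ and $t\in[T]$.
Then $s_\varepsilon\le1$.

(ii) Let $\cH_0\subseteq\dots\subseteq\cH_T$ be a filtration on a finite probability space.
Let $\xi_t,h_t\in\R^d$ for $t<T$, and $V_t(p)\in[0,\Gamma]$ for $p\in\cS_t$ and $t\le T$, be $\cH_t$-measurable.
Suppose that $\|h_t\|_1\le1$, $\ip{h_t}{\xi_t}=1$ and
\begin{equation}\label{eq:drift}
\E[V_{t+1}(pb)\mid\cH_t]\ge V_t(p)+|\ip{h_t}{b}|
\end{equation}
for all $pb\in\cS_{t+1}$.
Put $\xi=(\xi_0,\dots,\xi_{T-1},0)$.
Then every set $\bbW$ satisfies
\begin{equation}\label{eq:plant}
\cR(\bbW)\ge\frac{T\,\bbP[\xi\in\bbW]}{\Gamma+T(1+\Gamma)\delta}.
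\end{equation}
\end{lemma}

\begin{proof}
(i) Let $p=(q(w_{k-t}),\dots,q(w_{k-1}))$.
Apply $u_k^t=(e_p-e_{-p})/2$ if $p\in\cS_t$, and zero otherwise.
All constraints hold on the given event.

(ii) Let $\mu$ have cost at most $r$ on $\bbW$, and apply it to $\xi$.
Then $\nu_{t+1}=u_{t+1}^{t+1}$ is $\cH_t$-measurable.
Define $\Psi_0=0$ and $\Psi_t=\sum_p|\nu_t(p)|V_t(p)$.
Let $\tau$ be the first $t<T$ such that $\xi_{\le t}$ cannot be extended to an element of $\bbW$, and let $\tau=T$ if there is none.

On $\{t<\tau\}\in\cH_t$, causality implies $\|\nu_{t+1}\|_1\le r$.
It also implies that \eqref{eq:mean} and \eqref{eq:cons} hold at $k=t+1$ with $\delta r$ in place of $\delta$.
On this event, \eqref{eq:drift} gives
\begin{align*}
\E[\Psi_{t+1}\mid\cH_t]
&\ge\sum_{pb}|\nu_{t+1}(pb)|\big(V_t(p)+|\ip{h_t}{b}|\big)\\
&\ge\Psi_t-\Gamma\delta r+1-\delta r.
\end{align*}
Summing over $t<\tau$ yields
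\[
\Gamma r\ge\E[\Psi_\tau]\ge\E[\tau]-T(1+\Gamma)\delta r.
\]
Since $\tau=T$ whenever $\xi\in\bbW$, the bound \eqref{eq:plant} follows.
\end{proof}

\subsection{A Lower Bound for Gaussian Noise}

We need a test disturbance that no likely convex set can exclude and that typical words cannot follow causally.
It is built from a shrinking pool of hidden signs.
A word that keeps correlating with the disturbance yields an estimate of the pool whose correlation with the pool grows geometrically.
For a typical word, this correlation is at most $2\sqrt T$.

\begin{theorem}\label{th:lower}
For every $M\ge3$ and $\varepsilon\in(0,1/8]$, there is a plant that satisfies Assumptions~\ref{as:basic} and \ref{as:gauss}, has $A^2=0$ and polytopic constraints, and for which
\[
s_\varepsilon\le1,\qquad\rc_\varepsilon\ge\rc_{1/8}\ge c\sqrt{M/\ln M}.
\]
\end{theorem}

\begin{proof}
Set $\lambda=\sqrt{(\ln T)/T}$, $\Lambda=2\sqrt T$, $K=144T^5$ and $D=K^2$.
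For an integer $N\ge2$, to be chosen large, let $N_T=N$ and $N_t=N_{t+1}^D+DN_{t+1}$.

\emph{Step 1: The test disturbance.}
Pool $t$ is a vector $z_t$ of $K(N_t^D+DN_t)$ signs, cut into consecutive \emph{blocks} of length $N_t$.
Pool $0$ is uniformly distributed.
Stage $t<T$ has three parts, and all random choices in them are independent.

(a) \emph{Layout.}
Choose uniformly an ordered list of $KD$ distinct blocks, called \emph{masks}.
Label their positions by $(a,j,n)\in[K]\times[D]\times[N_t]$.
Label the remaining positions, in order, by $(a,i)\in[K]\times[N_t]^D$.
These are the \emph{sites}, and they form $K$ arrays.
A \emph{line} is a set of $N_t$ sites of one array that differ in a single coordinate of $i$.

(b) \emph{Disturbance.}
Put
\begin{equation}\label{eq:signal}
\xi_t(a,i)=z_t(a,i)\prod_{j=1}^Dz_t(a,j,i_j).
\end{equation}
We pad $\xi_t$ with zeros to a vector of dimension $d=KN_0^D$.

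(c) \emph{Selection.}
In each array $a$, choose a uniform line $\ell_a$ and denote its direction by $j_a$.
\emph{Mark} the array with probability $1/T$.
For each $a$ and $i\in\ell_a$, pool $t+1$ receives a copy of $z_t(a,i)$ if the array is unmarked, and receives $\xi_t(a,i)$ if it is marked.
It thus has $KN_t$ entries, as required.

Stage $T$ consists of a layout only.
Let $\cH_t$ be generated by everything up to and including layout $t$, and let $h_t=\xi_t/(KN_t^D)$.

\emph{Step 2: Likely convex sets contain a multiple of $\xi$.}
Condition on all layouts and selections.
Consider the following four families at stage $t$:
\begin{enumerate}
\item the values of $\xi_t$ off the selected lines;
\item the values of $\xi_t$ on the selected lines of unmarked arrays;
\item the mask entries $z_t(a,j_a,\cdot)$ of marked arrays;
\item all other entries of pool $t$ that are not copied to pool $t+1$.
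\end{enumerate}
If pool $t$ is uniform, then each one of these families, together with pool $t+1$, consists of independent uniform signs.
For families 1 and 3, this holds because every product \eqref{eq:signal} involved has its own factor $z_t(a,i)$.
For families 2 and 4, it has its own factor $z_t(a,j_a,i_{j_a})$.
In particular, all pools are uniform.

Everything after stage $t$ is a function of pool $t+1$.
By backward induction, the families with a fixed number, over all stages and together with pool $T$, consist of independent uniform signs.
A value of $\xi_t$ on the selected line of a marked array enters pool $t+1$.
It is then copied until it belongs to a family 3, a family 4 or pool $T$.
Hence the nonzero coordinates of $\xi$ split into four classes, each of which consists of independent uniform signs.

A vector of independent uniform signs and zeros has the law of $\sqrt{\pi/2}$ times a conditional expectation of a standard Gaussian vector $G$.
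By Jensen's inequality, every seminorm therefore satisfies $\E\|\xi\|\le4\sqrt{\pi/2}\,\E\|G\|$.
Let $\bbW$ be closed and convex with probability at least $7/8$.
Then $\bbW\cap(-\bbW)$ has probability at least $3/4$.
Applying \eqref{eq:fernique} to its gauge, followed by Markov's inequality, gives a universal $C_0$ with
\begin{equation}\label{eq:inside}
\bbP[\xi\in C_0\bbW]\ge1/2.
\end{equation}

\emph{Step 3: Typical words.}
A \emph{record} consists of an outcome of all layouts and selections, of signs $\kappa_{t,a}$, and of bits $\beta_t\in\{0,1\}$.
It does not include the pools.
For fixed $T$, the number of records is polynomial in $N$.

Given a record and vectors $g_0,g_1,\dots\in\R^d$, define vectors $F_t$ indexed like pool $t$.
Let $F_0=0$.
For $i\in\ell_a$, the corresponding entry of $F_{t+1}$ is $\kappa_{t,a}g_t(a,i)$ if the array is marked, and otherwise it is
\begin{equation}\label{eq:F}
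\beta_t\big(F_t(a,i)+\lambda\kappa_{t,a}\,g_t(a,i)\,F_t(a,j_a,i_{j_a})\big).
\end{equation}
Call $g_{<t}$ \emph{typical} if the following holds for every record.
For $k<t$, the mean square of $g_k$ over each line of stage $k$ is less than $4$.
For $k\le t$, the mean square of $F_k$ over each block and each line of stage $k$ is less than $\Lambda^2$.
This is an open condition that passes to prefixes.
It is symmetric, since the signs $\kappa_{t,a}$ are arbitrary.

Let the $g_k$ be independent, each either standard Gaussian or zero, and fix a record.
By induction, distinct entries of $F_k$ depend on disjoint sets of Gaussian coordinates, so they are independent.
By \eqref{eq:F}, their second moments are at most $(1+\lambda^2)^T\le T=\Lambda^2/4$.
Their higher moments are bounded independently of $N$.
Each condition above thus concerns an average of at least $N$ independent terms whose means are at most a quarter of the threshold.
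By the Marcinkiewicz--Zygmund and Markov inequalities, it fails with probability $O(N^{-\alpha})$ for every $\alpha$.
There are polynomially many conditions, so the word is typical with probability tending to one as $N\to\infty$.

Fix $N$ such that all the words $(w_{k-t},\dots,w_{k-1})$ in Lemma~\ref{lem:plant}(i) are simultaneously typical with probability at least $1-\varepsilon/2$.
Put $\Gamma=15\sqrt{T\ln T}$ and $\delta=1/(T(1+\Gamma))$.
Let $\mathcal A$ be a symmetric grid containing $0$, let $q$ be a nearest-point map, and let $\cS_t$ be the typical words over $\mathcal A$.
Since typicality is an open condition, Lemma~\ref{lem:plant}(i) applies once the grid is sufficiently large and fine.
Hence $s_\varepsilon\le1$.

\emph{Step 4: The functions $V_t$.}
Fix a typical word with letters $g_0,g_1,\dots$, and use the actual layouts and selections.
We complete them to a record as follows.
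Let $f_t=F_tz_t$ entrywise.
Let $m_t$ be the smallest of $K+1$ numbers: the mean of $f_t$ over all sites, and for each $a$ its mean over the $D$ masks of array $a$.
Set $\beta_t=1$ if $m_t\ge0$, and $\beta_t=0$ otherwise.

Choose a sign $\sigma_a$ such that
\[
y(a,i)=\sigma_ag_t(a,i)\xi_t(a,i)
\]
has mean $\theta_a\ge0$ over array $a$.
Let $\theta$ be the mean of the $\theta_a$, so that $|\ip{h_t}{g_t}|\le\theta\le2$.
Set $\kappa_{t,a}=\sigma_a$ for marked arrays.
For unmarked arrays, set
\[
\kappa_{t,a}=\sigma_a\prod_{j\ne j_a}z_t(a,j,i_j),
\]
which is the same for all $i\in\ell_a$.
Then $m_t$ is an $\cH_t$-measurable function of $g_{<t}$, and $m_t\le\Lambda$.
By \eqref{eq:signal} and \eqref{eq:F}, the entry of $f_{t+1}$ belonging to $i\in\ell_a$ is $y(a,i)$ in a marked array, and otherwise it is
\begin{equation}\label{eq:f}
\beta_t\big(f_t(a,i)+\lambda\,y(a,i)\,f_t(a,j_a,i_{j_a})\big).
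\end{equation}

Let $g_{\le t}\in\cS_{t+1}$ and condition on $\cH_t$.
Let $\bar m$ be the mean of all entries of $f_{t+1}$, and put
\[
m^*=(1-\tfrac1T)(1+\lambda\theta)\,m_t^++\tfrac{\theta}{T},
\]
where $m^+=\max\{m,0\}$.
We compare $m_{t+1}$ with $m^*$ by three estimates.

First, for a uniform point $i$ on a uniform line, the pair $(j_a,i)$ is uniform.
Averaging over the direction replaces the last factor in \eqref{eq:f} by $D^{-1}\sum_jf_t(a,j,i_j)$.
As a function of a uniform $i$, this has mean at least $m_t$.
Its variance is at most $\Lambda^2/D$, because the coordinates $i_j$ are independent.
The Cauchy--Schwarz inequality and $\theta_a\ge0$ give
\[
\E[\bar m\mid\cH_t]\ge m^*-2\Lambda/\sqrt D.
\]

Second, $\bar m$ is an average of $K$ independent line means.
By typicality, each has modulus at most $3\Lambda$.
Thus $\bar m$ has conditional standard deviation at most $3\Lambda/\sqrt K$.

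Third, the block means of $f_{t+1}$ have modulus at most $\Lambda$ and average $\bar m$.
In layout $t+1$, each array receives $D$ blocks sampled without replacement.
Their mean deviates from $\bar m$ by at most $\Lambda/\sqrt D$ in $L^2$.
Hence the largest of the $K$ deviations has expectation at most $\Lambda\sqrt{K/D}$.
The mean over the sites deviates by no more than this largest deviation, since the sites make up at least half of the pool.

Together, the three estimates give
\[
\E[(m^*-m_{t+1})^+\mid\cH_t]\le6\Lambda/\sqrt K=T^{-2}.
\]
The function $v(m)=\ln(1+Tm^+)$ is nondecreasing and $T$-Lipschitz.
Moreover,
\[
1+Tm^*\ge(1-\tfrac1T)(1+\lambda\theta)(1+Tm_t^+).
\]
Since $\ln(1+\lambda\theta)\ge\lambda\theta/2$ and $\ln(1-1/T)\ge-2/T$, we obtain
\[
\E[v(m_{t+1})\mid\cH_t]\ge v(m_t)+\lambda\theta/2-3/T.
\]
Consequently,
\[
V_t(g_{<t})=\tfrac2\lambda\big(v(m_t)+\tfrac{3t}T\big)
\]
satisfies \eqref{eq:drift}.
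From $v(m_t)\le\ln(1+2T^{3/2})\le3\ln T$, it follows that $0\le V_t\le\Gamma$.

Finally, Lemma~\ref{lem:plant}(ii) and \eqref{eq:inside} give
\[
C_0\cR(\bbW)=\cR(C_0\bbW)\ge\frac{T}{2(\Gamma+1)}
\]
for every closed convex $\bbW$ of probability at least $7/8$.
\end{proof}

By Step 2 and H\"older's inequality, $\E[e^{\ip v\xi}]\le e^{2|v|^2}$ for all $v$.
Yet \eqref{eq:plant}, applied to $\bbW=\{J_\mu\le r\}$, shows that every policy has median cost at least $c\sqrt{M/\ln M}$ under $\xi$.
A jointly subgaussian disturbance can therefore be polynomially harder to control than white Gaussian noise.

\subsection{General Symmetric Noise}

The square root does not survive without Assumption~\ref{as:gauss}.
The nested random sets in the following proof are a standard device from online load balancing \cite{Azar}.

\begin{theorem}\label{th:general}
Under Assumption~\ref{as:basic}, it holds that $\rc_{4\varepsilon}\le Ms_\varepsilon$ for $0<\varepsilon<1/4$.
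Conversely, let $M\ge2$ and $\varepsilon,\zeta\in(0,1)$.
There is a plant satisfying Assumption~\ref{as:basic}, with $A^2=0$, polytopic constraints and finitely supported noise, such that $s_\varepsilon\le1$ and
\[
\rc_{\varepsilon'}\ge(1-\zeta)(1-2\varepsilon')(M-1)\quad\text{for all }\varepsilon'<1/2.
\]
\end{theorem}

\begin{proof}
Let $s>s_\varepsilon$.
By Lemma~\ref{lem:impulse}, the convex set $\{w\mid\varrho_t(w_t)\le s\ \forall t\}$ has probability at least $1-4\varepsilon$.
On this set, superposing the optimal impulse responses costs at most $Ms$.

For the converse, fix integers $L,Q\ge2$.
A \emph{coloring} is a map $[L]^T\to[Q]$.
Index the coordinates of the disturbance by pairs $(\chi,\mathcal B)$, where $\chi$ is a coloring and $\emptyset\ne\mathcal B\subseteq[L]^T$.
To generate $w_k$, draw a uniform coloring $\chi_k$ and an independent uniform sign for each coordinate.
The coordinate $(\chi,\mathcal B)$ equals its sign if $\chi_k$ agrees with $\chi$ on at least a fraction $1-1/L$ of $\mathcal B$, and it is zero otherwise.
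This distribution is symmetric.
Considering singletons $\mathcal B$ shows that $w_k$ is nonzero and determines $\chi_k$.

Let $\mathcal A$ be the support together with $0$, and let $q$ fix every letter.
Call a word typical if the colorings of any two of its nonzero letters differ at every point.
For $Q\ge M^2L^T/\varepsilon$, the union bound and Lemma~\ref{lem:plant}(i) give $s_\varepsilon\le1$.

For the test disturbance, draw independently a uniform coloring $\chi$, a uniform point $i^*\in[L]^T$ and uniform signs $\sigma_t$.
Let $\mathcal B_t$ be the set of points that share the first $t$ coordinates of $i^*$.
Let $\cH_t$ be generated by $\chi$, $\mathcal B_t$ and all the signs.
Put
\[
\xi_t=h_t=\sigma_te_{(\chi,\mathcal B_t)},\qquad\Gamma=(1-1/L)^{-1}.
\]
Let $V_t(p)$ be $\Gamma$ times the fraction of points in $\mathcal B_t$ at which the coloring of some nonzero letter of $p$ agrees with $\chi$.
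In a typical word, different letters agree with $\chi$ on disjoint sets.
Further, $\mathcal B_{t+1}$ is a uniformly chosen one of $L$ equal parts of $\mathcal B_t$.
Hence $\E[V_{t+1}(pb)\mid\cH_t]-V_t(p)$ equals $\Gamma$ times the fraction of $\mathcal B_t$ on which $b$ agrees with $\chi$, and it is zero if $b=0$.
This proves \eqref{eq:drift}.

It remains to bound $\bbP[\xi\in\bbW]$.
For $t<T$, let $\chi_t$ equal $\chi$ on $\mathcal B_t\setminus\mathcal B_{t+1}$ and be freshly drawn elsewhere.
These sets are disjoint, so the $\chi_t$ are independent uniform colorings.
Generate $w_t^+$ from $\chi_t$, using the sign $\sigma_t$ at $(\chi,\mathcal B_t)$ and fresh signs elsewhere.
Obtain $w_t^-$ by reversing the fresh signs.
Let $w_T^+=-w_T^-$ be an independent sample of the noise.
Both $w^+$ and $w^-$ have the distribution of the noise sequence, and $\xi=(w^++w^-)/2$.
A convex set of probability at least $1-\varepsilon'$ thus contains $\xi$ with probability at least $1-2\varepsilon'$.
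Now apply \eqref{eq:plant} with large $L$ and small $\delta$.
\end{proof}

\section{Numeric Example}\label{sec:example}

Consider the scalar system $x_{k+1}=x_k+w_k$ with standard Gaussian noise, $B=0$ and $\cX=\cU=[-1,1]$.

\begin{proposition}\label{prop:sharp}
For this system, $\rp_\varepsilon\ge c\,\gamma(M,\varepsilon)\,s_\varepsilon$ for all $M$ and all $\varepsilon\in(0,1/8]$.
\end{proposition}

\begin{proof}
The exponential maximal inequality for martingales gives $s_\varepsilon\le\sqrt{2M\ln(2/\varepsilon)}$.
If $\bbP[w\in\cW^M]\ge1-\varepsilon$, then $\bbP[w_0\notin\cW]\le2\varepsilon/M$.
Hence $b=\sup_{v\in\cW}|v|$ satisfies $\bbP[w_0>b]\le\varepsilon/M$, which implies $b\ge c\sqrt{\ln(M/\varepsilon)}$.
Constant disturbances show that $\cR(\cW^M)=Mb$.
\end{proof}

For $M=100$ and $\varepsilon=0.05$, these formulas give $s_\varepsilon\le27.2$ and $\rp_\varepsilon\approx347$.
Here the closed loop is linear, so $\rc_\varepsilon=s_\varepsilon$, and a better uncertainty set removes the entire loss.
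By Theorem~\ref{th:upper}, no plant satisfying Assumptions~\ref{as:basic} and \ref{as:gauss} has a ratio $\rp_\varepsilon/s_\varepsilon$ larger than this one by more than a constant factor.
By Theorem~\ref{th:lower}, there are plants for which nearly the same loss remains for every convex set.

\section{Conclusions}\label{sec:concl}

For linear systems with symmetric convex constraints and Gaussian noise, an ISSp bound over $M$ steps can be turned into a deterministic ISS bound on the same horizon.
At a fixed risk of at most $1/8$, the worst-case price is of exact order $\sqrt{M\ln M}$.
Optimizing over all convex sets of disturbance sequences leaves the exponent $1/2$ unchanged.
For general symmetric noise and small risk, with a fourfold risk allowance for the robust design, the exponent is $1$.

Three questions remain.
A factor $\sqrt{\ln M}$ separates the two Gaussian bounds on $\rc_\varepsilon/s_\varepsilon$.
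The plant in Theorem~\ref{th:lower} has a dimension that is at least doubly exponential in $M$, so the theorem says little about small plants.
Finally, the proof of Theorem~\ref{th:upper} does not give an efficient way to compute the set or the controller.

\end{document}
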